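# WORST-CASE EFFECTS OF EMPIRICAL BANDWIDTH CHOICE ON THE AVERAGE COVERAGE OF CONFIDENCE INTERVALS FOR A SMOOTHED DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far an empirical bandwidth can disturb pointwise inference based on a kernel density estimator when nothing is known about how the bandwidth is computed. Let the bandwidth be of size $h\in[n^{-1+\varepsilon},n^{-\varepsilon}]$. Suppose its logarithm differs from a nonrandom function by at most $\delta$, where $n^{-1}\le\delta=O(1)$, and that the difference has total variation at most $(k-1)\delta$. Global rules have $k=1$. Take a smooth, compactly supported kernel and an interval near which the density is positive and Lipschitz. We show that choosing the bandwidth from the same sample, instead of an independent one, changes the distribution of the Studentized estimator by at most a constant multiple of
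$$\delta\{kh\log(e+1/\delta)\}^{1/2}+(\log n)^3/(nh),$$
in root mean square over the interval. The first term is attained, logarithm included, when $kh\le n^{-\varepsilon}$. The same bounds govern one-sided percentile-$t$ intervals for the smoothed density, at any level other than $\frac12$, when the bandwidth is held fixed across resamples. For $h\asymp n^{-1/5}$, their worst root mean square coverage error over global rules is $o(n^{-2/5})$ if and only if $\delta=o\{n^{-3/10}(\log n)^{-1/2}\}$.

*AMS subject classifications.* Primary 62G15; secondary 62G20.

*Key words and phrases.* Bandwidth selection, bootstrap, bracketing, coverage error, kernel methods, level crossings, second-order accuracy.

## 1. Introduction

A choice made after seeing the data can invalidate a confidence statement. The damage depends on how different the available options are. It also depends on how many statements must share the same choice, since a choice that is unfavourable to one of them will seldom be unfavourable to the rest.

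Suppose, for instance, that each of $m$ independent experiments can be analysed in two ways. Both give exact confidence intervals at the same level, and with probability $\delta$ just one of the two intervals covers. By choosing separately for each experiment, an adversary can lower average coverage by $\delta/2$. If one choice must serve for all the experiments, the loss is at most $\frac12(\delta/m)^{1/2}$, however that choice is made.

A kernel density estimator with bandwidth $h$ resembles $1/h$ independent experiments. Hall and Kang (2001) studied its distribution under two empirical bandwidths and found a marked contrast. A global plug-in rule leaves the leading Edgeworth term, of size $n^{-2/5}$, unchanged, while a local plug-in rule introduces larger terms. They explained the global result by the root-$n$ accuracy of the rule. But their two rules also differ in how widely a single choice is shared. This suggests the question studied here: *among all selectors with a given accuracy and a given amount of spatial variation, what is the largest possible effect on pointwise coverage?*

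We answer it up to constant factors, with error averaged over an interval on which the density is positive and Lipschitz. Let the selector have relative error at most $\delta$, and let it vary no more than a function with $k$ constant pieces. Under the conditions of Section 2, and apart from a remainder of size $(\log n)^3/(nh)$, the effect is at most a constant multiple of
$$\delta\{kh\log(e+1/\delta)\}^{1/2}.\tag{1.1}$$
This order is attained if $kh\le n^{-\varepsilon}$. The selector need not be continuous in the data or have a stochastic expansion, and $\delta$ need not tend to zero.

For global rules, (1.1) improves on the order $\delta$ given by Taylor expansion, and for small $\delta$ it improves on the order $(\delta h)^{1/2}$ suggested by our example. It shows that root-$n$ accuracy is far more than is needed. When $h\asymp n^{-1/5}$, the accuracy that guarantees second-order correct bootstrap intervals for the smoothed density, in root mean square, is $n^{-3/10}$ up to a logarithm that we identify. For the local plug-in rule, (1.1) reproduces up to logarithms the size of the stochastic term found by Hall and Kang. Thus one formula accounts for both of their cases.

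Earlier higher-order results known to us concern nonrandom bandwidths [Hall (1992); Calonico, Cattaneo and Farrell (2018)] or particular selectors [Neumann (1995); Hall and Kang (2001); Imai and Nishiyama (2022)]. They hold at a fixed point, whereas ours hold on average but for all selectors. Armstrong and Kolesár (2018) treat arbitrary selection at a fixed point, where it has a first-order effect and critical values must be enlarged. Judging pointwise intervals on average, or at most points, follows Wahba (1983), Nychka (1988) and Hall and Horowitz (2013). Comparison with independent selection underlies the bounds of Russo and Zou (2020) and Banerjee (2026). Applied to a single coverage event, those bounds are small only if the selection carries little information about the sample.

Section 2 describes the procedures and classes of selectors. Section 3 states and discusses the results, and Section 4 proves them.

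## 2. Methodology

### 2.1. What should an empirical bandwidth be compared with?

Let $\mathcal X=\{X_1,\dots,X_n\}$ be a random sample from a distribution $F$ with density $f$. Put
$$\hat f(x|h)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad \hat\sigma(x|h)^2=\frac1{(nh)^2}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)^2-\frac{\hat f(x|h)^2}n .$$
For nonrandom $h$, let $f_h(x)$ and $\sigma(x|h)^2$ be the mean and variance of $\hat f(x|h)$. We call $f_h$ the smoothed density. The variance estimator is that of Hall (1992); Hall and Kang use a smoothed version of it.

Given a nonrandom target $\theta(x|h)$, define
$$T(x|h)=\frac{\hat f(x|h)-\theta(x|h)}{\hat\sigma(x|h)},\qquad B(x|h)=\frac{f_h(x)-\theta(x|h)}{\sigma(x|h)},$$
a ratio with zero denominator being read as zero. Three targets are of interest. They are $f_h(x)$, the density $f(x)$, and Hall and Kang's $\mu(x)=f_{h_0(x)}(x)$, where $h_0$ is a nonrandom reference bandwidth.

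Let $\hat h=\hat h(x)$ be an empirical bandwidth, and let $\hat h^\dagger$ be the result of applying the same rule to an independent copy of $\mathcal X$. The distribution of $T(x|\hat h^\dagger)$ is a mixture of fixed-bandwidth distributions, and so is described by classical theory. What that theory misses is
$$D(x,z)=P\{T(x|\hat h)\le z\}-P\{T(x|\hat h^\dagger)\le z\},\qquad D(x)=\sup_z|D(x,z)|.$$

Fix a nondegenerate compact interval $\mathcal I$, and let $\|\cdot\|_p$ be the norm of $L^p(\mathcal I)$. Fix also $\varepsilon>0$ and $C_0\ge1$. The following assumptions will be called (A).

1. The density $f$ is positive and Lipschitz on a neighbourhood of $\mathcal I$.
2. The kernel $K$ is a symmetric probability density that vanishes outside $[-1,1]$ and has four bounded derivatives on the line.
3. The function $h_0$ is measurable, and $C_0^{-1}\le h_0(x)/h_n\le C_0$, where $n^{-1+\varepsilon}\le h_n\le n^{-\varepsilon}$.
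4. The function $B$ and its first two derivatives with respect to $\log h$ are bounded, uniformly in $n$, on $\mathcal I\times\mathcal H$. Here $\mathcal H=[h_n/C_1,C_1h_n]$ and $C_1=C_0e^{2C_0}$.

The last assumption is automatic for $\theta=f_h$. It holds for $\theta=\mu$ and $\theta=f$ if $f''$ is bounded near $\mathcal I$ and $h_n=O(n^{-1/5})$.

### 2.2. Classes of selectors

Write $\hat h(x)=h_0(x)\exp\{\hat t(x)\}$, where $\hat t(x)$ is measurable in the data and right-continuous in $x$. For $n^{-1}\le\delta\le C_0$ and an integer $k\ge1$, let $\mathcal C(\delta,k)$ consist of all selectors such that
$$\sup_{x\in\mathcal I}|\hat t(x)|\le\delta,\qquad \text{the total variation of }\hat t\text{ on }\mathcal I\text{ is at most }(k-1)\delta.\tag{2.1}$$
Both $\delta$ and $k$ may depend on $n$. When $h_0$ is constant, $\mathcal C(\delta,1)$ is the class of all global selectors with accuracy $\delta$. Define
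$$\rho=\delta\{kh_n\log(e+1/\delta)\}^{1/2},\qquad r=(\log n)^3/(nh_n).$$

If (2.1) fails on an event of probability $\pi_n$, we may replace $\hat h$ by $h_0$ on that event. This changes $D$, and the coverage probabilities below, by at most $2\pi_n$.

### 2.3. Bootstrap intervals

Let $\hat f^*$ and $\hat\sigma^*$ be computed from $n$ draws with replacement from $\mathcal X$. Fix $0<\alpha<1$, and let $\hat z_\alpha(x|h)$ be the conditional $\alpha$-quantile of
$$T^*(x|h)=\{\hat f^*(x|h)-\hat f(x|h)\}/\hat\sigma^*(x|h).$$
Holding the bandwidth fixed across resamples gives the interval
$$\big[\hat f(x|\hat h)-\hat z_\alpha(x|\hat h)\,\hat\sigma(x|\hat h),\ \infty\big).$$
Let $p(x)$ be the probability that it contains $\theta(x|\hat h)$.

## 3. Main theoretical results

All statements are for sufficiently large $n$. The positive constants $c$ and $C$, and the threshold for $n$, may depend on the quantities fixed in (A), and on $z$ or $\alpha$ when these are fixed. They do not depend on $\delta$, $k$ or the selector.

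### 3.1. Worst-case effects on distributions

**THEOREM 3.1 (Upper bound).** *Assume* (A). *Every selector in* $\mathcal C(\delta,k)$ *satisfies*
$$\|D\|_2\le C(\rho+r).\tag{3.1}$$

**THEOREM 3.2 (Lower bound).** *Assume* (A), *with* $h_0\equiv h_n$, $kh_n\le n^{-\varepsilon}$, *and* $\theta$ *equal to* $f_h$ *or* $\mu$. *Let* $\beta$ *be a constant bounding* $|\partial B/\partial\log h|$, *so that we may take* $\beta=0$ *when* $\theta=f_h$. *Fix* $z$ *with* $|z|>2\beta$. *Then some selector in* $\mathcal C(\delta,k)$ *satisfies*
$$\int_{\mathcal I}D(x,z)\,dx\le-c\rho+Cr.\tag{3.2}$$
*It takes only two values and is constant on each of* $k$ *equal subintervals of* $\mathcal I$. *Consequently, if* $r=o(\rho)$, *the suprema of* $\|D\|_1$ *and* $\|D\|_2$ *over* $\mathcal C(\delta,k)$ *are both of exact order* $\rho$.

The condition $r=o(\rho)$ is mild. When $h_n\asymp n^{-1/5}$, it holds for every $\delta\ge n^{-1/2}$.

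**REMARK 3.1 (Selectors that do not converge).** Let $\delta$ be constant. By (3.1), any selector for which $\hat t$ has total variation $o(1/h_n)$ has a vanishing effect outside a set of vanishing measure. For a global selector with $h_n\asymp n^{-1/5}$, the set where $D(x)>\eta$ has measure at most $Ch_n/\eta^2$. So a person who chooses among such bandwidths by eye, or with intent to mislead, can seriously damage coverage only on a set whose length is a bounded number of bandwidths. Some exceptional set must be allowed, because the selector could maximize $T(x_0|h)$ at a chosen point $x_0$.

**REMARK 3.2 (Global rules).** Let $h_n\asymp n^{-1/5}$ and $k=1$. By formula (2.2) of Hall and Kang (2001), under their conditions the global plug-in rule satisfies (2.1) with $\delta=n^{-1/2+\eta}$, for any $\eta>0$, outside an event of negligible probability. Hence $\|D\|_2=O(n^{-3/5+\eta})$ for every $\eta>0$. Imai and Nishiyama (2022) obtained the order $n^{-3/5}$ at a fixed point by expanding a plug-in rule with a high-order pilot kernel. Theorem 3.1 shows that no rule of comparable accuracy is appreciably worse on average. For $\delta=n^{-1/10}$, the order of the relative error of cross-validation [Hall and Marron (1987)], the worst effect has order $n^{-1/5}(\log n)^{1/2}$.

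**REMARK 3.3 (The local plug-in rule).** Here $\hat h(x)$ is a constant multiple of $\{\hat f(x|h_1)/\hat f''(x|h_2)^2\}^{1/5}n^{-1/5}$. Let $h_1\asymp n^{-1/5}$ and $h_2\asymp n^{-d}$ with $\frac19\le d<\frac15$. Suppose $f''$ is continuous and nonzero near $\mathcal I$, and define $h_0(x)$ by replacing the two pilot estimators by their means. Bernstein's inequality shows that, outside an event of negligible probability,
$$\sup|\hat t|\le(nh_2^5)^{-1/2}\log n,\qquad \sup|\hat t'|\le(nh_2^7)^{-1/2}\log n.$$
We may therefore take $k\asymp1/h_2$, which gives $\rho\asymp n^{-3/5}h_2^{-3}(\log n)^{3/2}$. The stochastic term in Hall and Kang's Theorem 3.1 has size $n^{-3/5}h_2^{-3}$. Up to logarithms, it is as large as the accuracy and spatial resolution of the rule permit. Their other term, of size $h_2^2$, reflects pilot bias, which we have absorbed into $h_0$.

**REMARK 3.4 (Source of the logarithm).** Changing $\log h$ by $\delta$ typically moves each point where $T(\cdot|h)$ crosses the level $z$ by about $h\delta$. With probability of order $a$, however, a given stretch of length $h$ contains a peak exceeding $z$ by only about $a$. The crossings beside that peak move by about $h\delta a^{-1/2}$. Each dyadic range of $a$ then contributes equally to the variance. The proof of Theorem 3.2 makes this precise.

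**REMARK 3.5 (The extremal selector).** The selector in Theorem 3.2 is a function of the data, but it is designed for the given $f$ and $z$. It shows that no better bound can be deduced from (2.1). Particular rules may of course do better.

### 3.2. Bootstrap coverage

**THEOREM 3.3 (Bandwidth held fixed across resamples).** *Assume* (A).

(i) *If* $\theta=f_h$, *every selector in* $\mathcal C(\delta,k)$ *satisfies* $\|p-\alpha\|_2\le C(\rho+r)$.

(ii) *If also* $h_0\equiv h_n$, $kh_n\le n^{-\varepsilon}$ *and* $\alpha\ne\frac12$, *some selector in* $\mathcal C(\delta,k)$ *satisfies* $\int_{\mathcal I}(p-\alpha)\le-c\rho+Cr$.

(iii) *If* $\theta=\mu$, *every selector in* $\mathcal C(\delta,k)$ *satisfies*
$$\|p-\alpha\|_2\le C\big(\rho+r+\|E\hat t\|_2+\delta^2\big).$$

The upper bounds extend to equal-tailed two-sided intervals by subtraction. Parts (i) and (ii) give the following at once.

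**COROLLARY 3.1 (Threshold for second-order accuracy).** *Assume* (A), *with* $h_0\equiv h_n\asymp n^{-1/5}$, $\theta=f_h$ *and* $\alpha\ne\frac12$. *Then*
$$\sup_{\mathcal C(\delta,1)}\|p-\alpha\|_2=o(n^{-2/5})\quad\text{if and only if}\quad\delta=o\{n^{-3/10}(\log n)^{-1/2}\}.$$

**REMARK 3.6 (Comparison with Taylor expansion).** Treating $T(x|\hat h)-T(x|h_0)$ as a remainder requires $\delta=o(n^{-2/5})$. Between this rate and the true threshold lie the rates $n^{-4/13}$ of Park and Marron (1990) and $n^{-5/14}$ of Sheather and Jones (1991). The corollary covers any global selector that attains such a rate outside an event of probability $o(n^{-2/5})$. By part (iii), the same accuracy suffices for the target $\mu$, provided $E\hat t=o(n^{-2/5})$.

**REMARK 3.7 (Should the bandwidth be resampled?).** Theorem 3.3 limits what can be gained by recomputing the bandwidth in each resample, whatever the rule. When the target is the smoothed density, root mean square coverage error is already $O(\rho+r)$. Part (ii) shows that an error of order $\rho$ can be present. We do not claim that resampling would remove it.

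## 4. Derivations of theorems

Put $N=nh_n$ and $\ell=\log n$. We say that an event has *overwhelming probability* if its complement has probability $O(n^{-A})$ for every $A$.

### 4.1. Preliminary lemmas

*Linearization.* Suppress the arguments $(x|h)$, and define
$$\gamma_j=h^{-1}EK\{(x-X_1)/h\}^j,\qquad v^2=nh\sigma^2=\gamma_2-h\gamma_1^2,\qquad \hat v^2=nh\hat\sigma^2,$$
$$Z[g]=(nh)^{-1/2}\sum_i\big[g\{(x-X_i)/h\}-Eg\{(x-X_i)/h\}\big],$$
$$g_z=v^{-1}K-\tfrac12zv^{-2}(nh)^{-1/2}(K^2-2h\gamma_1K).$$
On $\mathcal I\times\mathcal H$, $v$ is bounded away from zero. Bernstein's inequality on a polynomially fine net shows that, with overwhelming probability, $|Z[K^j]|\le\ell$ throughout this set for $j=1,2,3$. On that event $|T|\le C\ell$, and
$$\hat v/v=1+\tfrac12v^{-2}(nh)^{-1/2}Z[K^2-2h\gamma_1K]+O(\ell^2/N).$$
Since $T=(Z[K]+vB)/\hat v$, we obtain
$$(\hat v/v)(T-z)=Z[g_z]+B-z+O(r),\tag{4.1}$$
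uniformly on $\mathcal I\times\mathcal H$ and in $|z|\le C\ell$.

Let $\Xi$ be the counting measure of the sample, and put $\nu=N^{-1/2}(\Xi-nF)$. Consider measurable fields of the form
$$S(x,t)=\int L_{x,t}\{(y-x)/h_n\}\,\nu(dy)+b(x,t),\qquad x\in\mathcal I,\quad|t|\le2C_0,$$
with $L$ and $b$ nonrandom. Call $S$ *regular* if each $L_{x,t}$ is even and vanishes outside $[-C,C]$, and
$$\int L_{x,t}\ge1/C,\qquad|L_{x,t}''|+|\partial_tL_{x,t}|+|\partial_tb|\le C.$$
With $h=h_0(x)e^t$, the field $Z[g_{z(x)}]+B-z(x)$ is regular for every measurable function $z(\cdot)$ bounded by $C\ell$, with uniform constants.

*Poissonization.* We use the following standard comparison. Choose a compact interval $\mathcal J$, with $\mathcal I$ in its interior, on which $f$ is positive and Lipschitz and for which $q=F(\mathcal J)<1$. Let $P_0$ and $E_0$ refer to the model in which $\Xi$ is a Poisson process with mean measure $nF$. The law of $\Xi$ on $\mathcal J$ under $P$ has density
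$$\Lambda=\frac{\Pr[\mathrm{Poisson}\{n(1-q)\}=n-j]}{\Pr\{\mathrm{Poisson}(n)=n\}}\bigg|_{j=\Xi(\mathcal J)}$$
with respect to its law under $P_0$. By Stirling's formula, for each fixed $M$,
$$\Lambda\le C\ \text{ always},\qquad\Lambda\ge c(M)>0\ \text{ if }|\Xi(\mathcal J)-nq|\le Mn^{1/2}.\tag{4.2}$$

In the next two lemmas $S$ is regular, $x_1<x_2$, $u=(x_2-x_1)/h_n\le C$, and $w_1,w_2\ge n^{-2}$.

**LEMMA 4.1.** *Let* $\Xi$ *be Poisson, with intensity between* $n/C$ *and* $Cn$ *on* $\mathcal J$. *For any* $t_i$ *and any real* $a_i$, *the event* $\{|S(x_i,t_i)-a_i|\le w_i\}$ *has probability at most* $Cw_i$. *The intersection of the two events has probability at most* $Cw_1w_2/u$.

PROOF. For compactly supported $g$, put $[g]=(\int|1-e^{ig(y)}|^2dy)^{1/2}$. This functional is subadditive and is unchanged by reflection or change of sign. If $\sup|g|\ge1/C$ and $\sup|g'|\le C$, a change of variable gives
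$$[\xi g]^2\ge C^{-1}\int|1-e^{i\xi g}|^2|g'|\ge C^{-1}\int_0^{1/C}|1-e^{i\xi y}|^2dy\ge c\min(\xi^2,1).\tag{4.3}$$

Write $L_i=L_{x_i,t_i}$ and $g(y)=\xi_1L_1(y)+\xi_2L_2(y-u)$. At $N^{1/2}(\xi_1,\xi_2)$, the joint characteristic function of the variables $S(x_i,t_i)$ has modulus at most $\exp(-cN[g]^2)$. Since the $L_i$ are even,
$$g(y)-g(-y)=\xi_2u\,d(y),\qquad d(y)=\{L_2(y-u)-L_2(y+u)\}/u.$$
The function $d$ has bounded support and bounded derivative, and $\int y\,d(y)\,dy=2\int L_2$. So (4.3) applies to $d$, giving $[g]\ge c\min(|\xi_2|u,1)$.

For $\eta$ below a small constant $\eta_0$, the inequality $[g]\le\eta$ therefore forces $|\xi_2|\le C\eta/u$. Two solutions $\xi_1,\xi_1'$ with the same $\xi_2$ satisfy $[(\xi_1-\xi_1')L_1]\le2\eta$, whence $|\xi_1-\xi_1'|\le C\eta$. Thus the set where $[g]\le\eta$ has area at most $C\eta^2/u$, and
$$\iint_{[g]\le\eta_0}\exp(-cN[g]^2)\,d\xi_1\,d\xi_2\le C/(Nu).$$

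It follows that the integral of the modulus of the characteristic function over $\prod_i[-1/w_i,1/w_i]$ is at most $C/u+4n^4e^{-cN}\le C/u$. By the concentration inequality of Esseen (1966), the probability of a rectangle with half-sides $w_1,w_2$ is at most $Cw_1w_2$ times this integral. The one-dimensional bound follows in the same way, directly from (4.3). □

**LEMMA 4.2.** *Let* $\chi_i$ *be the indicator of the event that* $S(x_i,\cdot)$ *vanishes somewhere in a given interval* $[l_i,l_i+w_i]$. *Then*
$$E_0(\chi_1\chi_2)\le Cw_1w_2/\max(u,w_1,w_2).$$

PROOF. Put
$$V=\sum_{i=1}^2w_i^{-1}\int_{l_i}^{l_i+w_i}|\partial_tS(x_i,t)|\,dt,$$
and let $A_j$ be the event that $|S(x_i,l_i)|\le jw_i$ for both $i$. If $\chi_1\chi_2=1$ and $V<j$, then $A_j$ occurs. Hence
$$\chi_1\chi_2\le\sum_{j\ge1}e^{V-j+1}\mathbf 1(A_j).$$

By Jensen's inequality, $e^V$ is at most a constant times an average of variables $\exp(\int g\,d\nu)$, where each $g$ is nonrandom, bounded by $C$, and supported within $Ch_n$ of $x_1$. For such $g$,
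$$E_0\exp\Big(\int g\,d\nu\Big)=\exp\Big\{n\int\big(e^{g/\sqrt N}-1-g/\sqrt N\big)\,dF\Big\}\le C.$$
Tilting $P_0$ by this variable yields a Poisson process with intensity $nfe^{g/\sqrt N}$, to which Lemma 4.1 applies. Therefore $E_0\{e^V\mathbf 1(A_j)\}\le Cj^2w_1w_2/u$, and summation gives $E_0(\chi_1\chi_2)\le Cw_1w_2/u$.

The same argument at one point gives $E_0\chi_i\le Cw_i$. Together these bounds prove the lemma. □

Let $\mathcal T$ be the class of functions $t=t_1-t_2$ on $\mathcal I$ such that $|t|\le2\delta$ and $t_1,t_2$ are nondecreasing with values in $[0,k\delta]\cap n^{-2}\mathbb Z$.

**LEMMA 4.3.** *Let* $S$ *be regular, let* $\|s\|_2=1$, *and put*
$$Y(t)=\int_{\mathcal I}s(x)\big[\mathbf 1\{S(x,t(x))\le0\}-\mathbf 1\{S(x,0)\le0\}\big]\,dx.$$
*Then* $E\sup_{t\in\mathcal T}|Y(t)-EY(t)|\le C\rho$.

PROOF. We use two published results.

(a) For every probability measure $Q$, the monotone functions with values in $[0,1]$ can be covered by $\exp(C/\omega)$ brackets of $L^2(Q)$ size $\omega$, where $C$ is universal [van der Vaart and Wellner (1996), Theorem 2.7.5].

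(b) For i.i.d. observations, the expected supremum of the absolute empirical process over a class of functions is at most
$$C\int_0^{\eta_0}\{1+\log\mathcal N(\eta)\}^{1/2}d\eta.$$
Here $\mathcal N$ is the $L^2$ bracketing number and $\eta_0$ is the $L^2$ norm of an envelope [Ossiander (1987); van der Vaart and Wellner (1996), Theorem 2.14.2].

Result (b) extends to a sum of independent centred processes $\xi_1,\dots,\xi_m$, with squared sizes computed by adding second moments over the $m$ processes. Indeed, draw $J_1,\dots,J_m$ independently and uniformly from $\{1,\dots,m\}$, and let $\xi^{(i)}$ be a fresh copy of $\xi_{J_i}$. These processes are i.i.d. and have the same summed second moments. Apply Jensen's inequality, first to delete repeated indices and then to average over the set of indices drawn. This gives
$$(1-e^{-1})\,E\sup\Big|\sum_j\xi_j\Big|\le E\sup\Big|\sum_i\xi^{(i)}\Big|.$$

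Now divide $\mathcal I$ into consecutive intervals $\mathcal I_j$ of length $Ch_n$, the last possibly shorter, and write $Y=\sum_jY_j$ accordingly. For large $C$, the $Y_j$ with even $j$ are independent under $P_0$, and so are those with odd $j$.

Take $Q(dx)=s(x)^2dx$. By (a), $\mathcal T$ is covered by $\exp(Ck\delta/\omega)$ brackets $[l,l+w]$ with $\int w^2dQ\le\omega^2$. Moving their endpoints inwards, we may suppose that the endpoints lie in $[-2\delta,2\delta]\cap n^{-2}\mathbb Z$. Then each $w(x)$ is zero or at least $n^{-2}$.

Within one bracket, the oscillation of $Y_j$ is at most $\bar Y_j=\int_{\mathcal I_j}|s|\chi$, where $\chi(x)$ indicates that $w(x)>0$ and $S(x,\cdot)$ vanishes somewhere in $[l(x),l(x)+w(x)]$. Write $s_i=s(x_i)$ and $w_i=w(x_i)$. By Lemma 4.2,
$$|s_1s_2|\,E_0\{\chi(x_1)\chi(x_2)\}\le C\sum_{i=1}^2\frac{s_i^2w_i^2}{\max(u,w_i)}.$$
Integrate over $|x_1-x_2|\le Ch_n$. Since $y\log(e+1/y)$ is concave and increasing,
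$$\sum_jE_0\bar Y_j^2\le Ch_n\int w^2\log(e+w^{-2})\,dQ\le Ch_n\omega^2\log(e+\omega^{-2}).$$
The bracket $[-2\delta,2\delta]$ supplies an envelope, and centring changes these bounds only by a constant factor.

Apply the extension of (b) to even and odd $j$ separately, splitting the integral at the sizes corresponding to $\omega_i=2^{2-i}\delta$. We obtain
$$E_0\sup_{\mathcal T}|Y-E_0Y|\le C\sum_{i\ge0}\omega_i\{h_n\log(e+\omega_i^{-2})\}^{1/2}(k2^i)^{1/2}\le C\rho.$$
By (4.2), $E\sup|Y-E_0Y|\le C\rho$. This also bounds $\sup|EY-E_0Y|$, and the lemma follows. The suprema are measurable because $Y$ is continuous on $\mathcal T$ in the separable $L^1$ metric. □

### 4.2. Proof of (3.1)

We prove a slightly more general statement. Let $A(x,t)$ be events and let $S$ be regular. Suppose that, with overwhelming probability, for all $x$ and $t$,
$$\mathbf 1\{S(x,t)\le-Cr\}\le\mathbf 1\{A(x,t)\}\le\mathbf 1\{S(x,t)\le Cr\}.\tag{4.4}$$
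Put $\Delta(x)=P\{A(x,\hat t(x))\}-P\{A(x,\hat t^\dagger(x))\}$. We claim that
$$\|\Delta\|_2\le C(\rho+r).\tag{4.5}$$

By the Jordan decomposition, $\hat t$ is a difference of two nondecreasing functions with values in $[0,k\delta]$. Round each down to $n^{-2}\mathbb Z$. Their new difference $\bar t$ belongs to $\mathcal T$, and $|\bar t-\hat t|\le n^{-2}$. Under $P$ we always have $|\partial_tS|\le Cn$, so rounding changes $S$ by $O(r)$. Define
$$\Delta_\pm(x)=P\{S(x,\bar t(x))\le\pm C'r\}-P\{S(x,\bar t^\dagger(x))\le\pm C'r\},$$
where $C'$ is a large constant.

Since $\bar t^\dagger$ is independent of the sample, Lemma 4.1 and (4.2) give $P\{|S(x,\bar t^\dagger(x))|\le C'r\}\le Cr$. Hence (4.4) implies
$$\Delta_--Cr\le\Delta\le\Delta_++Cr.$$
Apply Lemma 4.3 to the regular field $S\mp C'r$. For every $s$ with $\|s\|_2=1$,
$$\Big|\int s\Delta_\pm\Big|=\Big|E\Big[\{Y(t)-EY(t)\}\big|_{t=\bar t}\Big]\Big|\le C\rho.$$
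Taking the supremum over $s$ proves (4.5).

Finally, $D(x,z)=O(n^{-1})$ uniformly for $|z|>C\ell$. The supremum defining $D(x)$ may be taken over rational $z$. So there is a measurable function $z(\cdot)$, bounded by $C\ell$, with $D(x)\le|D(x,z(x))|+C/n$. By (4.1), the events $A(x,t)=\{T(x|h_0(x)e^t)\le z(x)\}$ satisfy (4.4). Result (3.1) now follows from (4.5). □

### 4.3. Proof of (3.2)

The classes $\mathcal C(\delta,k)$ increase with $\delta$, so it suffices to treat $\delta\le\delta_0$ for a small constant $\delta_0$. Let $S=Z[g_z]+B-z$, evaluated at $h=h_ne^t$. Both targets have $B=0$ at $t=0$.

Divide $\mathcal I$ into $k$ equal pieces. For one such piece $\mathcal I'$, put
$$Y=\int_{\mathcal I'}\big[\mathbf 1\{S(x,\delta)\le0\}-\mathbf 1\{S(x,0)\le0\}\big]\,dx.$$
We shall show that
$$E|Y-EY|\ge c\rho/k.\tag{4.6}$$

Given (4.6), define $\hat t=\delta\,\mathbf 1(Y<EY)$ on $\mathcal I'$, and likewise on the other pieces. This selector belongs to $\mathcal C(\delta,k)$, and
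$$\int_{\mathcal I'}\big[P\{S(x,\hat t)\le0\}-P\{S(x,\hat t^\dagger)\le0\}\big]\,dx=E\{(Y-EY)\mathbf 1(Y<EY)\}=-\tfrac12E|Y-EY|.$$
At each of the two values of $t$, the events $\{S\le0\}$ and $\{T\le z\}$ differ with probability $O(r)$, by (4.1), (4.2) and Lemma 4.1. Summing over the pieces gives (3.2). It remains to prove (4.6).

*Step 1: independent symmetric differences.* Work under $P_0$. Place $m\asymp1/(kh_n)$ disjoint blocks $[x_j-5h_n,x_j+5h_n]$ in $\mathcal I'$, and note that $m\ge cn^\varepsilon$. Call $[x_j-h_n,x_j+h_n]$ the core of block $j$.

Obtain $\tilde\Xi$ from $\Xi$ by replacing its restriction to every core with an independent copy. Let $\tilde\nu$, $\tilde S$ and $\tilde Y$ be the corresponding quantities. If $\delta_0\le\log2$, then $Y-\tilde Y=\sum_j\Delta_j$, where $\Delta_j$ is the contribution from $|x-x_j|\le3h_n$. Each $\Delta_j$ depends only on block $j$ and changes sign when the two copies of its core are exchanged. So the $\Delta_j$ are independent and symmetric.

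*Step 2: Gaussian approximation in one block.* Put $x=x_j+uh_n$, and regard $S$ as a function of $(u,t)$ on $\mathcal R=[-3,3]\times[0,\log2]$. Let $W$ and $\tilde W$ be Brownian motions on $[-5,5]$ whose increments agree outside $[-1,1]$ and are independent inside it. With $\kappa=\int K^2$, define
$$G(u,t)=\kappa^{-1/2}e^{-t/2}\int K\{(u-y)e^{-t}\}\,dW(y),$$
and define $\tilde G$ similarly.

By Komlós, Major and Tusnády (1975), a centred unit-rate Poisson process on $[0,Cn]$ can be coupled to a Brownian motion with uniform error $O(\ell)$, except with probability $O(n^{-1})$. Apply this to the two flanks of the block and the two copies of its core.

Since $f$ is Lipschitz, the required time change is, after rescaling, linear up to $O(h_n)$. The Brownian modulus of continuity then shows that, with probability $1-O(n^{-1})$, the distribution functions of $f(x_j)^{-1/2}\nu$ and $f(x_j)^{-1/2}\tilde\nu$ on the rescaled block are bounded by $\ell$ and lie within $n^{-\varepsilon/3}$ of $W$ and $\tilde W$. Also $v^2-\kappa f(x_j)=O(h_n)$ in $C^2(\mathcal R)$. Integration by parts gives, on the same event,
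$$\|S-B+z-G\|_{C^2(\mathcal R)}+\|\tilde S-B+z-\tilde G\|_{C^2(\mathcal R)}\le n^{-\varepsilon/4}.\tag{4.7}$$

*Step 3: a low peak.* Fix a small $\eta>0$, and put
$$\zeta=\frac{W(1)-W(-1)}{2\kappa^{1/2}}-(z-\eta),\qquad dW^\circ=dW-\kappa^{1/2}\zeta\,\mathbf 1_{[-1,1]}\,dy.$$
The Normal variable $\zeta$ is independent of $(W^\circ,\tilde W)$. We have $G=G^\circ+\zeta\psi$, where $G^\circ$ is built from $W^\circ$ and $\psi$ is a fixed smooth function with $0\le\psi(u,0)\le\psi(0,0)=1$.

Let $\mathcal E$ be the event that both $G^\circ$ and $\tilde G$ are within $\eta/4$ of $(z-\eta)e^{t/2}$ in $C^2(\mathcal R)$. It occurs whenever $W^\circ$ and $\tilde W$ are uniformly close enough to the line of slope $\kappa^{1/2}(z-\eta)$. By the support theorem for Brownian motion and the Brownian bridge, $\mathcal E$ has positive probability, not depending on $n$.

On $\mathcal E$, the map $\zeta\mapsto\max_uG(u,0)-z$ is Lipschitz with constant 1. It is negative at $\zeta=0$ and at least $3\eta/4$ at $\zeta=2\eta$. Put $a_0=\max(|z|\delta,n^{-\varepsilon/4})$, and let $a_0\le a\le\eta/4$. The set of $\zeta\in[0,2\eta]$ at which the map lies in $[2a,3a]$ has measure at least $a$. Hence, with probability at least $ca$, the event $\mathcal E$ occurs, $\zeta$ lies in this set, and (4.7) holds.

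Put $\tau=\frac12(\frac12|z|-\beta)>0$. If first $\eta$ and then $\delta_0$ are chosen small, the event just described implies that, for $|u|\le3$ and $0\le t\le\delta$,
$$a\le\max_uS(u,0)\le4a,\qquad\tilde S(u,t)\le-\eta/2,$$
$$\operatorname{sgn}(z)\,\partial_tS(u,t)\ge\tau,\qquad|\partial_u^2S(u,0)|\le C.$$

Now $S(u,0)=\tilde S(u,0)$ for $2\le|u|\le3$, and $\tau\delta\le a\le\eta/4$. So $S(\cdot,0)$ takes every value in $[-\tau\delta,\tau\delta]$, and does so only in $|u|<2$. At any such point, Taylor expansion of the inequalities $S(u\pm a^{1/2},0)\le4a$ gives $|\partial_uS(u,0)|\le Ca^{1/2}$. Each of the sets
$$\{u:-\tau\delta<S(u,0)\le0\},\qquad\{u:0<S(u,0)\le\tau\delta\}$$
therefore has measure at least $c\delta a^{-1/2}$.

On $|u|\le3$ the integrand of $\tilde Y$ vanishes. The integrand of $Y$ has constant sign there, and is nonzero on the first set if $z>0$ and on the second if $z<0$. We conclude that, for a constant $c_1>0$,
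$$P_0\big(|\Delta_j|\ge c_1h_n\delta a^{-1/2}\big)\ge ca,\qquad a_0\le a\le\eta/4.\tag{4.8}$$

*Step 4: summation.* Put $V_j=\min\{\Delta_j^2/(c_1h_n\delta)^2,\,1/a_0\}$. Integrating (4.8), and using $n^{-1}\le\delta\le\delta_0$, we find that
$$E_0V_j\ge c\log\{\eta/(4a_0)\}\ge c\log(e+1/\delta).$$
The variance of $\sum_jV_j$ is at most $a_0^{-1}$ times its mean, and $a_0^{-1}\le n^{\varepsilon/4}=o(m)$. By Chebyshev's inequality, with probability tending to one,
$$\sum_j\Delta_j^2\ge cm(h_n\delta)^2\log(e+1/\delta)\ge c(\rho/k)^2.$$

Given the $|\Delta_j|$, the signs are independent and symmetric. By the Paley–Zygmund inequality, $(\sum_j\Delta_j)^2\ge\frac14\sum_j\Delta_j^2$ with conditional probability at least $3/16$. Hence $P_0(|Y-\tilde Y|\ge2c\rho/k)\ge1/8$ for some $c>0$.

Since $Y$ and $\tilde Y$ have the same law, $P_0(|Y-y|\ge c\rho/k)\ge1/16$ for every real $y$. Choose $M$ so that $P_0\{|\Xi(\mathcal J)-nq|>Mn^{1/2}\}\le1/32$. The lower bound in (4.2) then gives $P(|Y-y|\ge c\rho/k)\ge c(M)/32$. Taking $y=EY$ proves (4.6). □

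### 4.4. Proof of Theorem 3.3

We need a uniform version of the classical fixed-bandwidth expansions [Hall (1992), Section 4.4]. Put
$$\lambda=(nh)^{-1/2}v^{-3}(\gamma_3-3h\gamma_1\gamma_2+2h^2\gamma_1^3).$$
Let $\Phi$ and $\phi$ be the standard Normal distribution and density functions, and let $z_\alpha=\Phi^{-1}(\alpha)$.

**LEMMA 4.4.** *Uniformly on* $\mathcal I\times\mathcal H$ *and for bounded* $y$ *and* $z$,
$$P(Z[g_z]\le y)=\Phi(y)+\lambda\{\tfrac12yz-\tfrac16(y^2-1)\}\phi(y)+O(N^{-1}).\tag{4.9}$$
*With overwhelming probability, uniformly on* $\mathcal I\times\mathcal H$,
$$\hat z_\alpha=z_\alpha-\tfrac16\lambda(2z_\alpha^2+1)+O(r).\tag{4.10}$$

PROOF. The variable $Z[g_z]$ is a sum of i.i.d. centred terms bounded by $CN^{-1/2}$. Its variance is $1-z\lambda+O(N^{-1})$ and its third cumulant is $\lambda+O(N^{-1})$. The fourth moments of the terms sum to $O(N^{-1})$. For $|\xi|\le cN^{1/2}$, Taylor expansion shows that its characteristic function differs from the one-term Edgeworth approximation by at most $CN^{-1}(\xi^4+\xi^6)e^{-\xi^2/4}$.

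Let $U$ be an uncentred summand. Since $P(U=0)\ge\frac12$, we have $1-|Ee^{i\xi U}|^2\ge\frac12E(1-\cos\xi U)$. By (4.3),
$$nE(1-\cos\xi U)\ge cN\qquad\text{for }cN^{1/2}\le|\xi|\le N.\tag{4.11}$$
So the characteristic function of the sum is $O(e^{-cN})$ in this range. The smoothing inequality, with cutoff $N$, gives (4.9).

This argument, and the derivation of (4.1) at a given $(x,h)$, use just three properties of $F$: the window $[x-h,x+h]$ has mass $O(h)$, $v$ is bounded away from zero, and (4.11) holds. With overwhelming probability the empirical distribution has all three, uniformly. The first two follow from Bernstein's inequality. For the third, consider
$$\sum_i\Big[1-\cos\Big\{(a_1K+a_2K^2)\Big(\frac{x-X_i}h\Big)\Big\}\Big],\qquad c\le|a_1|\le n,\quad|a_2|\le\frac{|a_1|}{2\sup K}.$$
Its mean is at least $cN$ by (4.3), its variance is $O(N)$, and its derivatives in $(x,h,a_1,a_2)$ are polynomially bounded. Bernstein's inequality on a net gives the required uniform lower bound.

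We may therefore apply (4.1) and (4.9) conditionally on $\mathcal X$, with $B=0$. For bounded $z$ this yields
$$P(T^*\le z\mid\mathcal X)=\Phi(z)+\tfrac16\hat\lambda(2z^2+1)\phi(z)+O(r),$$
where $\hat\lambda=\lambda+O(\ell/N)$ is the empirical version of $\lambda$. Inversion gives (4.10). □

Take $z=z_\alpha$. By (4.1) and (4.10), the coverage events $\{T\le\hat z_\alpha\}$ satisfy (4.4) with the regular field
$$S=Z[g_z]+B-z+\tfrac16\lambda(2z^2+1).\tag{4.12}$$
Let $p^\dagger(x)$ be the coverage probability when $\hat h^\dagger$ replaces $\hat h$. Then (4.5) gives $\|p-p^\dagger\|_2\le C(\rho+r)$.

For nonrandom $h$, apply (4.9) with $y=z-B-\frac16\lambda(2z^2+1)\pm Cr$. The coverage probability is
$$\alpha-\phi(z)B+O(B^2+r).$$
If $\theta=f_h$, then $B=0$ and $p^\dagger=\alpha+O(r)$, which proves (i).

If $\theta=\mu$, then $B(x|h_0(x)e^t)=b_1(x)t+O(t^2)$ with $b_1$ bounded. Hence $p^\dagger(x)=\alpha+O\{|E\hat t(x)|+\delta^2+r\}$, which proves (iii).

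For (ii), note that $z\ne0$ and $\beta=0$. In each block, the last term of (4.12) is $O(N^{-1/2})$ in $C^2(\mathcal R)$, so (4.7) holds for this field as well. The argument of Section 4.3 then produces a selector with $\int_{\mathcal I}(p-p^\dagger)\le-c\rho+Cr$. Since $p^\dagger=\alpha+O(r)$, the proof is complete. □
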